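\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\cS}{\mathcal{S}}

\title{A Short Proof of the Welfare and Rationality Guarantees\\ for the Simultaneous Multiple-Round Ascending Auction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bousquet, Cai and Vetta proved two guarantees for the simultaneous multiple-round auction (SMRA) when bidders have monotone $\alpha$-near-submodular valuations and make truthful conditional bids. The price of a bidder's provisional set never exceeds $\alpha$ times its value. And, for negligible price increments, the final welfare is within a factor $1+\alpha$ of optimal.

We give a shorter proof. The original follows the auction from round to round, with a second induction inside each round. Ours fixes one round and deletes from a bidder's set the item that was bid on last. We also account for the price increment $\epsilon$. With $m$ items it adds an unavoidable term $m\epsilon$ to the welfare bound, and this term disappears once $\epsilon$ is small enough for the given valuations. Their welfare guarantees for locally optimal bidding and profit-maximizing secure bidding follow in a few more lines, again for small increments.

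\medskip
\noindent{\bf Keywords:} ascending auctions, SMRA, social welfare, individual rationality, near-submodularity.
\end{abstract}

\section{Introduction}

Since 1994, governments have sold radio spectrum through the simultaneous multiple-round auction (SMRA). Every item in this auction carries its own price, and a bidder who leads on an item is committed to it until she is outbid. She may therefore pursue a package and be left with a fragment that is worth less than it costs. This is known as the \emph{exposure problem}.

How serious it is depends on the valuations. For gross substitutes and negligible increments, truthful bidding leads to an efficient allocation; see Kelso and Crawford~\cite{KC82} and Milgrom~\cite{Mil00}. For submodular valuations, Fu, Kleinberg and Lavi~\cite{FKL12} showed that a closely related ascending process is individually rational and attains half of the optimal welfare. Bousquet, Cai and Vetta~\cite{BCV15} then treated the SMRA with complementarities bounded by a factor $\alpha$. They showed that prices exceed values by at most a factor $\alpha$, and that welfare falls short of the optimum by at most a factor $1+\alpha$.

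Most of their proof is spent on the first of these statements. It is an induction over the rounds. Within each round, a second induction inserts the items of the new bid one at a time, using a mixture of old and new prices, and a final step reconciles the two price vectors. Is it necessary to follow the auction so closely?

\subsection{Our Results}

It is not: for any set that a bidder holds, it suffices to look at the last bid placed on that set.

To state the theorem, let $\Omega$ be a set of $m$ items. Each of $n$ bidders has a non-decreasing valuation $v_i:2^\Omega\to\mathbb{R}_{\ge0}$. Write $v_i(x\mid A)=v_i(A\cup x)-v_i(A)$. For $\alpha\ge1$, the valuation is \emph{$\alpha$-near-submodular} if
\[
v_i(x\mid A')\ \le\ \alpha\cdot v_i(x\mid A)\qquad\text{whenever } A\subseteq A'\subseteq\Omega\setminus x .
\]
An allocation $\cS=(S_1,\dots,S_n)$ consists of disjoint sets of items and has welfare $\omega(\cS)=\sum_i v_i(S_i)$. We fix an allocation $\cS^*$ of maximum welfare. The auction is \emph{$\alpha$-individually rational} if, in every round, each bidder's provisional set costs at most $\alpha$ times its value to her. The auction and truthful bidding are defined in Section~\ref{sec:smra}.

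\begin{theorem}[Bousquet, Cai and Vetta~\cite{BCV15}]\label{thm:main}
Suppose that the bidders have $\alpha$-near-submodular valuations and make truthful conditional bids. Every run of the SMRA with increment $\epsilon>0$ has the following properties.
\begin{enumerate}
\item[(i)] Its output $\cS$ satisfies $\omega(\cS^*)\le(1+\alpha)\,\omega(\cS)+m\epsilon$. If $\epsilon$ is below a positive threshold depending only on $\alpha$ and the valuations, then $\omega(\cS)\ge\frac{1}{1+\alpha}\,\omega(\cS^*)$.
\item[(ii)] It is $\alpha$-individually rational.
\end{enumerate}
\end{theorem}

Part (i) is stated in~\cite{BCV15} without reference to $\epsilon$, and the proof there neglects the increment in the final round. The qualification is necessary, as Section~\ref{sec:bad} shows.

Our contribution is the proof of (ii) in Section~\ref{sec:rational}. It holds the round and the price vector fixed and uses a single induction, on the size of a set. Part (i) then follows by the usual summation of prices, as in~\cite{FKL12,BCV15}. No earlier result is assumed.

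The ingredients of the proof have precedents. Bounding every subset of a provisional set, and comparing a bid with the same bid less one item, are both taken from~\cite{BCV15}. When unrolled, our induction is a telescoping sum of marginal values, and we do not claim that device. Marginal values taken in order of allocation underlie the greedy algorithm of Lehmann, Lehmann and Nisan~\cite{LLN06}, which has ratio $1+\alpha$ for the same valuations, and the supporting prices that Lehmann~\cite{Leh18} derives from it. Closest to our argument, Roughgarden, Talgam-Cohen and Vondr\'ak~\cite{RTV17} bound the prices in an ordered bundle by $\alpha$ times the marginal values along its prefixes, in their study of the Kelso--Crawford auction for valuations near certain classes of gross substitutes.

Bousquet, Cai and Vetta also analyse two other ways of bidding. Section~\ref{sec:other} defines them and derives both guarantees from one lemma.

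\begin{theorem}[\cite{BCV15}]\label{thm:other}
Suppose that the bidders have $\alpha$-near-submodular valuations, and let $\cS$ be the output of any run of the SMRA with increment $\epsilon>0$.
\begin{enumerate}
\item[(i)] If all bids are locally optimal, then the auction is $\alpha$-individually rational and $\omega(\cS^*)\le(1+\alpha^2)\,\omega(\cS)+\alpha m\epsilon$.
\item[(ii)] If all bids are profit-maximizing secure bids, then the auction is $1$-individually rational and $\omega(\cS^*)\le(1+\alpha)\,\omega(\cS)+\alpha m\epsilon$.
\end{enumerate}
In both cases the additive term can be dropped if $\epsilon$ is below a positive threshold depending only on $\alpha$ and the valuations.
\end{theorem}

\section{The Auction}\label{sec:smra}

At the start of round $t$, item $x$ has price $p^t(x)$ and bidder $i$ holds a \emph{provisional set} $S_i^t$. These sets are disjoint, and we write $p^t(X)=\sum_{x\in X}p^t(x)$. In round $0$ all prices are zero and all provisional sets are empty.

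In round $t$, each bidder $i$ names a \emph{conditional bid} $T_i^t\subseteq\Omega\setminus S_i^t$, offering $p^t(x)+\epsilon$ for each $x\in T_i^t$. An item that receives a bid rises in price by $\epsilon$ and passes to one of the bidders who named it. In~\cite{BCV15} this bidder is chosen at random; our proofs allow any choice. The auction stops when all bids are empty, and each bidder then buys her provisional set at the current prices. The following is immediate from these rules.

\begin{observation}\label{obs}
An item changes price or holder only when it receives a bid. In particular, an item that nobody holds has never received a bid and has price zero.
\end{observation}

\subsection{Truthful Bidding}

The \emph{profit} of a bid $T\subseteq\Omega\setminus S_i^t$ is
\[
v_i(S_i^t\cup T)-v_i(S_i^t)-p^t(T)-\epsilon|T| .
\]
A bid is \emph{truthful} if it maximizes profit, with ties broken arbitrarily. Deleting an item from a truthful bid cannot raise its profit, so
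\begin{equation}\label{eq:drop}
p^t(x)+\epsilon\ \le\ v_i\bigl(x\mid (S_i^t\cup T_i^t)\setminus x\bigr)\qquad\text{for every }x\in T_i^t .
\end{equation}
Hence no price exceeds $\max_i v_i(\Omega)$. Every round but the last raises some price by $\epsilon$, so the auction terminates.

\subsection{A Bad Example for Large Increments}\label{sec:bad}

Take one additive bidder who values each of the $m$ items at $\gamma$, where $0<\gamma<\epsilon$. She never bids, so the auction has welfare $0$, whereas the optimum is $m\gamma$. Thus no purely multiplicative guarantee holds for all increments. Letting $\gamma$ approach $\epsilon$ shows that the term $m\epsilon$ in Theorem~\ref{thm:main} cannot be reduced.

\section{Bicriteria Guarantees under Truthful Bidding}

We prove the two parts of Theorem~\ref{thm:main} in turn, beginning with rationality.

\subsection{The Rationality Guarantee}\label{sec:rational}

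\begin{theorem}\label{thm:rational}
Suppose that $v_i$ is $\alpha$-near-submodular and that the bids of bidder $i$ satisfy~\eqref{eq:drop}. Then, however the others bid, $p^t(X)\le\alpha\cdot v_i(X)$ for every round $t$ and every $X\subseteq S_i^t$.
\end{theorem}

\begin{proof}
Fix $t$ and use induction on $|X|$, the case $X=\emptyset$ being trivial. Let $r$ be the last round before $t$ in which an item of $X$ received a bid, and let $x$ be such an item. Between the end of round $r$ and the start of round $t$, nothing in $X$ changes price or holder. So $X\subseteq S_i^r\cup T_i^r$, and it was bidder $i$ who won $x$ in round $r$, at the price $p^t(x)$. By~\eqref{eq:drop} for round $r$ and near-submodularity,
\[
p^t(x)\ \le\ v_i\bigl(x\mid (S_i^r\cup T_i^r)\setminus x\bigr)\ \le\ \alpha\cdot\bigl(v_i(X)-v_i(X\setminus x)\bigr).
\]
Now add the induction hypothesis $p^t(X\setminus x)\le\alpha\cdot v_i(X\setminus x)$.
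\end{proof}

Taking $X=S_i^t$ gives Theorem~\ref{thm:main}(ii).

\subsection{The Welfare Guarantee}\label{sec:welfare}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Let $p$ denote the final prices. In the last round the empty bid is truthful, so the bid $S_i^*\setminus S_i$ has no positive profit. Therefore
\[
v_i(S_i^*)\ \le\ v_i(S_i\cup S_i^*)\ \le\ v_i(S_i)+p(S_i^*)+\epsilon|S_i^*| .
\]
Unsold items have price zero, so Theorem~\ref{thm:rational} gives $p(\Omega)=\sum_i p(S_i)\le\alpha\,\omega(\cS)$. Summing over the bidders,
\[
\omega(\cS^*)\ \le\ \omega(\cS)+p(\Omega)+m\epsilon\ \le\ (1+\alpha)\,\omega(\cS)+m\epsilon .
\]
Finally, there are only finitely many allocations $\mathcal A$. So there is a $\delta>0$ such that every positive value of $\omega(\cS^*)-(1+\alpha)\,\omega(\mathcal A)$ is at least $\delta$. If $m\epsilon<\delta$, the value at $\mathcal A=\cS$ cannot be positive.
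\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Bicriteria Guarantees under Other Bidding Strategies}\label{sec:other}

The two strategies in Theorem~\ref{thm:other} share one property, which we isolate from the corresponding proofs in~\cite{BCV15}. Let $p$ again denote the final prices. Call an item $x\notin S_i$ a \emph{bargain} for bidder $i$ if $v_i(x\mid Q)>p(x)+\epsilon$ for every $Q\subseteq S_i$.

\begin{lemma}\label{lem:bargain}
If the valuations are $\alpha$-near-submodular and no bidder has a bargain, then
\[
\omega(\cS^*)\ \le\ \omega(\cS)+\alpha\, p(\Omega)+\alpha m\epsilon .
\]
\end{lemma}

\begin{proof}
Add the items of $S_i^*\setminus S_i$ to $S_i$ one at a time. Each such item $x$ has $v_i(x\mid Q)\le p(x)+\epsilon$ for some $Q\subseteq S_i$, so it raises the value by at most $\alpha(p(x)+\epsilon)$. Hence $v_i(S_i^*)\le v_i(S_i)+\alpha\,p(S_i^*)+\alpha\epsilon|S_i^*|$. Sum over $i$.
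\end{proof}

\subsection{Locally Optimal Bidding}

A bid is \emph{locally optimal} if its profit cannot be raised by adding, deleting or exchanging one item.

\begin{proof}[Proof of Theorem~\ref{thm:other}(i)]
Locally optimal bids satisfy~\eqref{eq:drop}. So the auction terminates, Theorem~\ref{thm:rational} applies, and $p(\Omega)\le\alpha\,\omega(\cS)$. If $x$ were a bargain, the bid $\{x\}$ would improve on the final empty bid. Now apply Lemma~\ref{lem:bargain}.
\end{proof}

\subsection{Secure Bidding}

A bid $T$ is \emph{secure} in round $t$ if $v_i(Y)\ge p^t(Y)+\epsilon|Y\cap T|$ for every $Y\subseteq S_i^t\cup T$. A \emph{profit-maximizing secure bid} has the largest profit among secure bids.

\begin{proof}[Proof of Theorem~\ref{thm:other}(ii)]
After a secure bid, every subset of the bidder's new provisional set is worth at least its new price. So the empty bid is always secure, the auction is $1$-individually rational, and prices stay bounded. Thus the auction terminates, with $p(\Omega)\le\omega(\cS)$. If $x$ were a bargain for $i$, then for every $Q\subseteq S_i$ we would have
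\[
v_i(Q\cup x)-p(Q\cup x)-\epsilon\ >\ v_i(Q)-p(Q)\ \ge\ 0 .
\]
The bid $\{x\}$ would then be secure and more profitable than the final empty bid. So Lemma~\ref{lem:bargain} applies.
\end{proof}

In both parts, the additive term is removed for small $\epsilon$ by the finiteness argument at the end of Section~\ref{sec:welfare}.

\end{document}
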